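\documentclass{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\let\Pr\relax
\DeclareMathOperator{\Pr}{\mathbb{P}}
\DeclareMathOperator{\V}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\kl}{kl}
\newcommand{\AG}{\mathrm{AG}}
\newcommand{\un}{\mathrm{unif}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\GT}{\mathrm{GT}}
\newcommand{\bb}{\bar b}

\title{Exact limits to evaluation at the frontier:\\ When a weak judge beats twice the data, and when it cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Model judgments are cheap, but correcting their bias takes ground truth labels. Dorner, Nastl and Hardt showed that a judge who is no more accurate than the evaluated model can at best double the effective number of such labels. Their theorem concerns binary scores, uniformly sampled labels and the variance of unbiased estimators. We determine what happens without each of these restrictions. For every score distribution with finite variance and every level of judge error, we find the exact maximal gain of unbiased estimation, under both uniform and adaptive labeling. At the frontier, the factor two holds for all real-valued scores under uniform labeling. Under adaptive labeling it fails, and the limit for a model of accuracy $b$ is $b/(1-b)$. We then consider arbitrary sequential tests for binary scores. For certifying accuracy at high confidence from uniform labels, the sharp constant is about $2.903$ rather than two. For deciding which of two models is better, in contrast, even adaptive labeling gains at most a factor $7/4$ in the high-confidence limit, and less than a factor two at every confidence level of $99\%$ or more.
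\end{abstract}

\section{Introduction}

The better models become, the more it costs to grade them. A common response is to let another model grade most outputs, and to correct its bias with a small number of expert labels. The value of this approach depends on how many expert labels it saves. This matters most for a newly released model, which may well be stronger than any available judge.

\citet{dorner} gave a memorable answer for this case. If a binary judge agrees with the ground truth at least half of the time, but no more often than the evaluated model succeeds, then no unbiased estimator gains more than a factor two in sample size. However, evaluations often fall outside the scope of that theorem. Scores come from rubrics. Experts are sent the items that the judge finds suspicious. And the final product is frequently a decision, such as whether a model clears a threshold or beats its predecessor, made as soon as the evidence suffices. The authors themselves point to non-uniform sampling as a possible way around their bound.

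In this work, we ask how much a weak judge can save when the evaluator has these options. The answer depends on the purpose of the evaluation. For \emph{measuring} performance, adaptive labeling can beat twice the data by an arbitrarily large factor, which we determine exactly. For \emph{ranking} two models at high confidence, no procedure beats twice the data, however it picks its labels and whenever it stops.

\subsection{Our contributions}

We allow the judge to return arbitrary information $Z$ about a score $s$. We call the judge \emph{weak} if no function of $Z$ predicts $s$ with smaller absolute error than the best constant. Every judge covered by the factor-two theorem is weak in this sense (Proposition~\ref{prop:weak}).

\begin{itemize}
\item Our first main result (Theorem~\ref{thm:main}) gives the largest possible sample efficiency factor for each score distribution and each level of judge error. It holds at every sample size, for uniform and for adaptive labeling. The theorem of \citet{dorner} follows as a special case.
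\item For binary scores, we drop unbiasedness and find the exact high-confidence gain over all valid sequential tests (Theorem~\ref{thm:test}). With uniform labels, its supremum is an explicit constant $\kappa\approx2.903$ (Theorem~\ref{thm:kappa}). With adaptive labels, it grows like $\sqrt{8/(27\epsilon)}$ as the margin $\epsilon$ shrinks (Theorem~\ref{thm:margin}).
\item Our second main result (Theorem~\ref{thm:rank}) is a non-asymptotic factor-two limit for ranking that holds for all adaptive procedures. If the judge makes only $\lambda$ times as many errors as the model, the limit is $2/\lambda^2$, and this dependence on $\lambda$ is optimal.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Goal & Uniform labeling & Adaptive labeling\\
\midrule
Estimate an accuracy $b\geq 1/2$ & $2b$ & $b/(1-b)$\\
Estimate a real-valued mean score & Equation~\eqref{eq:weak}, at most $2$ & $\V s/(\E|s-\mathrm{median}|)^2$\\
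Certify an accuracy (supremum over $b$) & $\kappa\approx 2.903$ over all margins & $\sim\sqrt{8/(27\epsilon)}$ at margin $\epsilon$\\
Rank two models (supremum over $b$) & at most $1.75$ & between $1.70$ and $1.75$\\
\bottomrule
\end{tabular}
\caption{Largest possible gain from a weak judge. The last two rows refer to the limit of vanishing error probability. The setting of \citet{dorner} is the top left entry.}
\end{table}

\section{Formal setup and motivation}

An evaluation item has a real-valued ground truth score $s$ with distribution $F$, mean $b$, a median $c$, and variance $\sigma^2\in(0,\infty)$. The judge produces an output $Z$ with distribution $\mu$ on a standard Borel space. This can be a verdict, a confidence, a written critique, or the joint output of a panel. We write $K(\cdot\mid z)$ for the conditional distribution of $s$ given $Z=z$, and $\sigma^2(z)$ for its variance, in a version that is finite for all $z$.

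The evaluator knows $\mu$ but not $K$. In round $i$, it pays for one label $s_i\sim K(\cdot\mid Z_i)$. We distinguish two regimes:
\begin{itemize}
\item \textbf{Uniform labeling:} Once the evaluator has decided to pay for another label, $Z_i$ is drawn afresh from $\mu$ and revealed along with $s_i$.
\item \textbf{Adaptive labeling:} The evaluator chooses $Z_i$, based on all earlier observations.
\end{itemize}
Private randomness is allowed in both regimes. Since $\mu$ is known, the evaluator can simulate any number of unlabeled judgments. Our limits therefore apply to prediction-powered inference (PPI), and in the adaptive regime also to stratified sampling and to active selection from an IID pool. Any feature used to select items counts as part of $Z$.

\subsection{Frontier judges do not beat the best constant}

We measure the judge by its error after the best possible post-processing, and compare this to the error without a judge:
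\[
\eta(Z)\coloneqq\inf_g\E|s-g(Z)|,\qquad \eta_0\coloneqq\E|s-c|.
\]
Always $\eta(Z)\le\eta_0$. The judge is \emph{weak} if equality holds. For binary scores, we write $\bb=1-b$ for the model's failure rate and $r(z)=\Pr(s=0\mid Z=z)$ for the conditional failure rate. The agreement of a binary judge is $\AG=\Pr(Z=s)$.

\begin{proposition}\label{prop:weak}
Let $s$ be binary with $b\ge1/2$. Then $\eta_0=\bb$, and $Z$ is weak if and only if $r(Z)\le1/2$ almost surely. Every binary judge with $1/2\le\AG\le b$ is weak.
\end{proposition}
\begin{proof}
One is a median of $s$, so $\eta_0=\bb=\E r(Z)$. Comparing with $\eta(Z)=\E\min\{r(Z),1-r(Z)\}$ gives the equivalence. For binary $Z$, the optimal prediction is one of $Z$, $1-Z$, $0$ and $1$. Their errors $1-\AG$, $\AG$, $b$ and $\bb$ are all at least $\bb$.
\end{proof}

\subsection{A weak judge can still locate all failures}

For binary scores, consider a judge that flags every failure, together with an equal mass of successes, and passes all other items. We call it the \emph{flagging judge}. It has $\AG=b$, so it is weak. Its flagged items have mass $2\bb$ and failure rate $r=1/2$, while the remaining items have $r=0$.

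The verdicts of this judge are no more accurate than declaring every output correct. Yet for a model with $95\%$ accuracy, they confine all failures to a tenth of the data. Uniform labeling spends nine out of ten labels elsewhere. This suggests that the sampling design has a large effect on what the judge is worth.

\section{Limits for unbiased estimation}

In this section, we first recall the optimal variance for a given judge. We then optimize over all judges of a given quality.

\subsection{Background on the sample efficiency factor}

An estimator $\hat\theta$ based on $n$ labels is unbiased if its expectation equals the mean score whenever $K$ is replaced by another conditional distribution under which the score has finite variance. Following \citet{dorner}, its sample efficiency factor is $(\sigma^2/n)/\V\hat\theta$. Let $\tau_\un(Z)$ and $\tau_\ad(Z)$ be the suprema of this factor over unbiased estimators in the two regimes. As with their optimally weighted PPI estimator, an estimator may be tuned to the true distribution, provided it stays unbiased under the others.

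\begin{proposition}\label{prop:var}
For every judge and every $n\geq 1$,
\[
\tau_\un(Z)=\frac{\sigma^2}{\E\sigma^2(Z)},\qquad \tau_\ad(Z)=\frac{\sigma^2}{(\E\sigma(Z))^2}.
\]
\end{proposition}

These are the familiar efficiencies of the difference estimator and of Neyman allocation \citep{neyman,zrnic,chen}, and we do not claim them as new. Appendix~\ref{app:var} gives a short proof in the finite-sample form that we need.

\subsection{The exact limit for every score distribution}

Let $Q$ denote the quantile function of $F$.

\begin{theorem}\label{thm:main}
Fix $F$ and $0<\eta\le\eta_0$. Over all judges with $\eta(Z)\ge\eta$,
\begin{equation}\label{eq:general}
\sup_Z\tau_\un(Z)=\frac{4\sigma^2}{\inf\{\E(U-V)^2:\ U\sim F,\ V\sim F,\ \E|U-V|\ge2\eta\}},
\qquad
\max_Z\tau_\ad(Z)=\frac{\sigma^2}{\eta^2}.
\end{equation}
In particular, over all weak judges, $\max_Z\tau_\ad(Z)=\sigma^2/\eta_0^2$ and
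\begin{equation}\label{eq:weak}
\max_Z\tau_\un(Z)=\frac{2\sigma^2}{\int_0^{1/2}\bigl(Q(t+\frac12)-Q(t)\bigr)^2\,dt}\ \le\ \frac{2\sigma^2}{\sigma^2+(b-c)^2}\ \le\ 2.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, shows that it suffices to consider judges that name two equally likely candidates $U,V$ for the score. The most useful weak judge pairs each quantile in the lower half of $F$ with the corresponding quantile in the upper half.

The factor two is therefore not a feature of binary scores. For a weak judge, $c$ is a median of $s$ given $Z$. Mean and median differ by at most one standard deviation \citep{hotelling}, so the judge cannot explain more variance than it leaves unexplained. For specific distributions, the exact limit can be much smaller. It is $4/3$ in both regimes for uniformly distributed scores, and only $\pi/2$ for Gaussian scores even with adaptive labeling.

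\subsection{Adaptive labeling beats twice the data}

For binary scores, $(U-V)^2=|U-V|$, so the infimum in \eqref{eq:general} equals $2\eta$. This gives the following.

\begin{corollary}\label{cor:binary}
Let $s$ be binary with $1/2\le b<1$, and let $0<\lambda\le1$. Over all judges with $\eta(Z)\ge\lambda(1-b)$,
\[
\max_Z\tau_\un(Z)=\frac{2b}{\lambda},\qquad\max_Z\tau_\ad(Z)=\frac{b}{\lambda^2(1-b)}.
\]
\end{corollary}

At $\lambda=1$, Proposition~\ref{prop:var} shows that the flagging judge attains both values. Adaptive labeling can thus beat twice the data at the frontier exactly when $b>2/3$. At $95\%$ accuracy, the limit rises from $1.9$ to $19$. For PPI, the upper bound $2b/\lambda$ is already implicit in the proof of Theorem~10 of \citet{dorner}, under a related condition on soft agreement.

\subsection{The factor two extends to performance gaps}

The difference of two binary scores is not binary, and its optimal estimator need not be the difference of the two optimal estimators. Theorem~\ref{thm:main} nevertheless applies to it.

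\begin{corollary}
Let $s,s'$ be binary scores with means at least $1/2$, and let $Z$ be weak for each of them. If $s-s'$ is not constant, then for estimating $\Delta=\E(s-s')$,
\[
\tau_\un(Z)\le2\left(1-\frac{\Delta^2}{\Pr(s\ne s')}\right).
\]
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:weak}, the events $s<s'$ and $s>s'$ each have conditional probability at most $1/2$. Hence zero is a median of $s-s'$ given $Z$, and $Z$ is weak for $s-s'$. Apply \eqref{eq:weak} with $c=0$ and $\sigma^2=\Pr(s\ne s')-\Delta^2$.
\end{proof}

\section{Going beyond unbiased estimation}

A variance bound for unbiased estimators leaves open whether other procedures can reach reliable conclusions with fewer labels. We now count those labels directly. Throughout this section, $s$ is binary and $1/2<b<1$.

Fix a threshold $\beta\in(0,1)$ with $\beta\neq b$, and an error level $0<\delta<1/2$. A \emph{test} buys labels until a stopping time $T$. It then claims $\E s>\beta$, claims $\E s<\beta$, or abstains. It is \emph{$\delta$-valid} if it makes a false claim with probability at most $\delta$ under every conditional failure rate $r'$. For instance, any confidence interval or confidence sequence with coverage $1-\delta$ yields such a test.

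Let $n^\un_\delta$ and $n^\ad_\delta$ be the infima of $\E T$ over $\delta$-valid tests that make the correct claim with probability at least $1-\delta$. Both this probability and $\E T$ refer to the true $r$. Let $n^\GT_\delta$ be the same quantity without a judge, that is, with constant $Z$. The analogue of the maximal sample efficiency factor is
\[
G_\un(b,\beta)\coloneqq\sup_{Z\text{ weak}}\ \limsup_{\delta\to0}\frac{n^\GT_\delta}{n^\un_\delta},
\]
and $G_\ad(b,\beta)$ is defined in the same way. We write $\kl(p,q)$ for the Kullback--Leibler divergence between Bernoulli distributions, using natural logarithms.

\subsection{The flagging judge is the best weak judge}

\begin{theorem}\label{thm:test}
Let $S=\{(u,v)\in[0,1]^2:2\bb u+(1-2\bb)v=1-\beta\}$. Then
\[
G_\un(b,\beta)=\min_{(u,v)\in S}\frac{2\bb\kl(\frac12,u)+(1-2\bb)\kl(0,v)}{\kl(b,\beta)},\qquad
G_\ad(b,\beta)=\min_{(u,v)\in S}\frac{\max\{\kl(\frac12,u),\kl(0,v)\}}{\kl(b,\beta)}.
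\]
The flagging judge attains both values. For $\beta<b$, we have $G_\ad(b,\beta)=-\log(1-t^2)/(2\kl(b,\beta))$, where $t\in(0,1)$ is the unique solution of
\begin{equation}\label{eq:t}
\bb t+(1-2\bb)\bigl(1-\sqrt{1-t^2}\bigr)=b-\beta.
\end{equation}
\end{theorem}

See Appendix~\ref{app:test} for the proof. The variables $u$ and $v$ are hypothetical failure rates on flagged and unflagged items. To certify that $\E s>\beta$, a test must also rule out failures that the judge has missed. This cost is absent from Corollary~\ref{cor:binary}, because unflagged items contribute no variance.

\subsection{Certification can beat twice the data, even with uniform labels}

\begin{theorem}\label{thm:kappa}
Let $\kappa\approx2.903$ be the unique solution in $(1,\infty)$ of
\[
\kappa\log\frac{\kappa}{\kappa-1}=\sqrt2+\log(2\sqrt2-2).
\]
Then $\sup_{b,\beta}G_\un(b,\beta)=\kappa$. If $\beta>b$, then $G_\un(b,\beta)\le2b$.
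\end{theorem}

The proof is in Appendix~\ref{app:kappa}. Thus a binary judge with $\AG=b$ can save more than half of the uniformly sampled labels needed to certify a model. In the high-confidence limit, it cannot save two thirds. For refuting an overstated accuracy, the factor two remains valid.

With adaptive labels there is no universal constant. The next theorem, proven in Appendix~\ref{app:margin}, shows that the margin alone still caps the gain, however accurate the model is.

\begin{theorem}\label{thm:margin}
As $\epsilon\downarrow0$,
\[
\sup_{1/2<b<1}G_\ad(b,b-\epsilon)=(1+o(1))\sqrt{\frac{8}{27\epsilon}}.
\]
\end{theorem}

\subsection{No labeling strategy beats twice the data for ranking}

Ranking two models corresponds to the threshold $\beta=1/2$. In a head-to-head comparison without ties, $s$ indicates that the better model wins, and $b$ is its win rate. For two binary classifiers, the same description applies on the inputs where they disagree. A judge is weak if no rule based on its output picks the winner more often than always siding with the better model.

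\begin{theorem}\label{thm:rank}
Let $\beta=1/2$ and $0<\lambda\le1$, and assume $\eta(Z)\ge\lambda(1-b)$. For every $\delta<1/2$,
\begin{equation}\label{eq:rank}
n^\ad_\delta\ \ge\ \frac{4\lambda^2}{7}\cdot\frac{\kl(1-\delta,\delta)}{\kl(b,\frac12)}.
\end{equation}
Moreover,
\[
\limsup_{\delta\to0}\frac{n^\GT_\delta}{n^\ad_\delta}\le\frac{7}{4\lambda^2},
\qquad\text{and}\qquad
\frac{n^\GT_\delta}{n^\ad_\delta}<\frac{2}{\lambda^2}\quad\text{for all }\delta\le0.01.
\]
At $\lambda=1$, the constant $7/4$ cannot be replaced by $1.70$. For no $\lambda$ can it be replaced by a constant below one.
\end{theorem}

Appendix~\ref{app:rank} contains the proof. The reason for the contrast with Corollary~\ref{cor:binary} is that large adaptive gains require both rare failures and a small margin. In ranking, these cannot occur together. If the models are close, a weak judge must flag nearly everything in order to catch all losses. If they are far apart, the labels needed to check the unflagged items would almost settle the comparison on their own.

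The asymptotic comparisons do not depend on tuning the judge-free test to $b$. A single judge-free test is asymptotically optimal for all $b$ at once (Appendix~\ref{app:tools}).

\section{Related work}

\paragraph{Limits of debiasing.}
Control variates for automatic metrics go back at least to \citet{chaganty}, and are closely related to PPI \citep{ppi}. Our starting point is Theorem~6 and Corollary~7 of \citet{dorner}, from whom we take the question and the sample efficiency factor. Their Theorem~10 allows continuous proxies, but keeps binary scores and uniform labels and concerns the PPI estimator. Later work studies asymptotically efficient estimation for a given judge \citep{ji,chen,leekim}. \citet{li} computes the gain for paired differences under a model of the judge's errors. Theorem~\ref{thm:main} solves the extremal problem over all judges with a given error, for any score distribution.

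\paragraph{Adaptive labeling.}
Allocating labels by conditional standard deviation is due to \citet{neyman}. \citet{zrnic} and \citet{fisch} combine such designs with model predictions. \citet{cost} derive cost-optimal policies and show that active sampling can help substantially even when uniform sampling does not. They also note, in a Bernoulli simulation model, that the rater's error rate limits this benefit. That observation is the closest precursor we know of the adaptive part of Corollary~\ref{cor:binary}.

\paragraph{Sequential tests.}
Describing label complexity by a max-min divergence is classical \citep{chernoff,kaufmann}. \citet{russac} use this approach to compare ways of sampling subpopulations. Our matching tests use the reverse information projection of \citet{grunwald}. \citet{csillag} construct prediction-powered e-values, \citet{zhou} optimize labeling designs for sequential decisions on model updates, and \citet{bala} studies the label complexity of certifying such updates. We use the general testing machinery as a tool. Our contribution is the comparison with judge-free testing, uniformly over weak judges. To our knowledge, the resulting limits are new.

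\paragraph{Extremal channels.}
For binary scores, splitting a posterior into a certain part and a fair coin is the erasure decomposition from coding theory \citep{richardson}. We borrow this idea in the proofs of Theorems~\ref{thm:test} and~\ref{thm:rank}. The two-candidate judges behind Theorem~\ref{thm:main} are a real-valued counterpart.

\section{Discussion}

Twice the data is the right limit for unbiased estimation from uniform labels, whatever the form of the score or the judgment. It also bounds every labeling strategy for ranking two models at high confidence. It is not a limit for adaptively measuring, or for certifying, a model that rarely fails. For those purposes, our results favor judges that catch every failure, even if half of their flags are false alarms.

Several qualifications apply. Our gains are best cases. They treat judgments as free and allow tuned procedures, and we have not measured how close existing judges come to them. Weakness is a joint condition on everything in $Z$, so a panel of individually weak judges need not be weak. Finally, the exact constants for tests are limits as $\delta\to0$ and concern binary scores. Exact constants at moderate confidence, and for leaderboards with many models, remain open.

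\appendix

\section{Additional theoretical results}\label{app:tools}

We record the two standard facts about sequential tests that we use. Call a conditional failure rate $r'$ an \emph{alternative} if the claim that is correct under $r$ is false under $r'$. For $\beta<b$ this means $\E r'(Z)\ge1-\beta$, and for $\beta>b$ it means $\E r'(Z)\le1-\beta$.

\begin{proposition}\label{prop:tools}
\begin{enumerate}
\item[(a)] For every alternative $r'$,
\[
n^\un_\delta\ge\frac{\kl(1-\delta,\delta)}{\E\kl(r(Z),r'(Z))},\qquad
n^\ad_\delta\ge\frac{\kl(1-\delta,\delta)}{\sup_z\kl(r(z),r'(z))}.
\]
\item[(b)] Let $Z$ take finitely many values, and let $w$ be a distribution on them. Let $D_w$ be the minimum of $\sum_zw(z)\kl(r(z),r'(z))$ over alternatives, and assume $D_w>0$. There is a $\delta$-valid test that draws $Z_i\sim w$ independently, makes the correct claim almost surely under $r$, and has $\E T\le(\log(1/\delta)+C)/D_w$. The constant $C$ does not depend on $\delta$. For constant $Z$ and $\beta=1/2$, one can take $C=\log(2b)$.
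\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $D$ be the relevant denominator. By the chain rule, the divergence between the transcripts up to round $\min\{T,m\}$ under $r$ and $r'$ is
\[
\sum_{i=1}^m\E\bigl[\mathbf 1\{T\ge i\}\kl(r(Z_i),r'(Z_i))\bigr]\le D\,\E T.
\]
For uniform labeling, this uses that $Z_i$ is independent of the event $T\ge i$. Apply the data processing inequality to the event that the claim correct under $r$ is made by round $m$. As $m\to\infty$, its probability tends to at least $1-\delta$ under $r$ and at most $\delta$ under $r'$. Lower semicontinuity and monotonicity of $\kl$ give $\kl(1-\delta,\delta)\le D\,\E T$.

(b) The alternatives form a compact convex set, and $r'\equiv1-\beta$ has finite divergence. So a minimizer $r^*$ exists and $D_w<\infty$. Let $P$, $P^*$ and $P'$ be the distributions of $(Z_i,s_i)$ under $r$, $r^*$ and an arbitrary alternative $r'$. Set $L=P/P^*$ on the support of $P$, and $L=0$ elsewhere. The right derivative of $h\mapsto\mathrm{KL}(P\,\|\,(1-h)P^*+hP')$ at zero is $1-\E_{P'}L$. By optimality of $r^*$, it follows that $\E_{P'}L\le1$.

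Stop once $\prod_{i}L(Z_i,s_i)\ge1/\delta$, and make the claim that is correct under $r$. Under each alternative, the product is a nonnegative supermartingale, so Ville's inequality gives validity. Under $r$, its logarithm is a random walk with bounded increments and drift $D_w>0$. Wald's identity gives the bound with $C=\max\log L$. For constant $Z$ and $\beta=1/2$, we have $\max L=2b$.
\end{proof}

Since $\kl(1-\delta,\delta)\sim\log(1/\delta)$, the two parts together yield
\begin{equation}\label{eq:gt}
n^\GT_\delta\sim\frac{\log(1/\delta)}{\kl(b,\beta)}\qquad\text{as }\delta\to0.
\end{equation}
Attaining this rate does not require knowing $b$. Enumerate the rationals $b_1,b_2,\dots$ in $(0,1)\setminus\{\beta\}$, run the test tuned to $b_j$ at level $2^{-j}\delta$ on a common stream of labels, and report the first claim. This is $\delta$-valid by a union bound. The drift of test $j$ tends to $\kl(b,\beta)$ as $b_j\to b$, so Wald's identity again gives the rate \eqref{eq:gt}.

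\section{Proofs}

\subsection{Proposition \ref{prop:var}}\label{app:var}
\begin{proof}
Let $f(z)=\E[s\mid Z=z]$, and let $w>0$ be a probability density with respect to $\mu$. Draw the $Z_i$ independently from $w\,d\mu$. The estimator
\[
\int f\,d\mu+\frac1n\sum_{i=1}^n\frac{s_i-f(Z_i)}{w(Z_i)}
\]
is unbiased under every conditional distribution. Under $K$, its variance is $\frac1n\int\sigma^2(z)/w(z)\,d\mu(z)$. Taking $w=1$ gives $\E\sigma^2(Z)/n$. Taking $w(z)\propto\sigma(z)+a$ and letting $a\downarrow0$ gives $(\E\sigma(Z))^2/n$ in the limit.

For the converse, we use the argument of \citet{chapman}. Let $h(z,s)$ be bounded, with conditional mean zero for every $z$. Assume $\E h^2\le1$ in the uniform case, and $\E[h^2\mid Z=z]\le1$ for every $z$ in the adaptive case. For small $t$, the conditional distribution $(1+th)K$ has mean score $b+t\E[sh]$. The likelihood ratio of the transcript is $L=\prod_{i\le n}(1+th(Z_i,s_i))$. Conditioning round by round gives $\E L=1$ and $\E L^2\le(1+t^2)^n$. For unbiased $\hat\theta$ with finite variance, therefore,
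\[
t^2(\E[sh])^2=\Cov(\hat\theta,L)^2\le\bigl((1+t^2)^n-1\bigr)\V\hat\theta.
\]
Letting $t\to0$ yields $\V\hat\theta\ge(\E[sh])^2/n$.

We may assume $\E\sigma^2(Z)>0$. Let $s^{(k)}$ be $s$ clipped to $[-k,k]$, and put $h_k=s^{(k)}-\E[s^{(k)}\mid Z]$. Clipping is $1$-Lipschitz, so $\E[h_k^2\mid Z=z]\le\sigma^2(z)$. Also, $\E[sh_k\mid Z=z]$ is at most $\sigma^2(z)$ in absolute value and converges to $\sigma^2(z)$. Choose
\[
h=\frac{h_k}{\sqrt{\E\sigma^2(Z)}}\quad\text{(uniform)},\qquad
h=\frac{h_k\mathbf 1\{\sigma(Z)\ge1/k\}}{\sigma(Z)}\quad\text{(adaptive)}.
\]
By dominated convergence, $\E[sh]$ tends to $\sqrt{\E\sigma^2(Z)}$ and to $\E\sigma(Z)$, respectively.
\end{proof}

The converse uses unbiasedness only at conditional distributions whose density with respect to $K$ is close to one. In particular, it covers the estimator class of \citet{dorner}.

\subsection{Theorem \ref{thm:main}}\label{app:main}
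\begin{proof}
We translate between judges and couplings of $F$ with itself, and then solve the coupling problem. Let $W$ be uniform on $(0,1)$ and independent of $Z$, and let $W'=W+\frac12$ modulo one.

\paragraph{From judges to couplings.}
Let $Q_z$ be the quantile function of $K(\cdot\mid z)$. Put $U=Q_Z(W)$ and $V=Q_Z(W')$. Given $Z$, both have distribution $K(\cdot\mid Z)$, so both have marginal distribution $F$. The conditional median $Q_Z(\frac12)$ lies between them. Hence
\[
\E|U-V|=2\E|s-Q_Z(\tfrac12)|=2\eta(Z).
\]
With $f(Z)=\E[s\mid Z]$, we also have
\[
\E(U-V)^2\le2\E(U-f(Z))^2+2\E(V-f(Z))^2=4\E\sigma^2(Z).
\]

\paragraph{From couplings to judges.}
Given a coupling, let $Z=(U,V)$, and let an independent fair coin decide whether $s=U$ or $s=V$. Then $s\sim F$, and
\begin{equation}\label{eq:two}
\sigma(Z)=\tfrac12|U-V|,\qquad\eta(Z)=\tfrac12\E|U-V|.
\end{equation}
The two constructions show that the infimum of $4\E\sigma^2(Z)$ over judges with $\eta(Z)\ge\eta$ equals the infimum in \eqref{eq:general}. Proposition~\ref{prop:var} now gives the uniform formula.

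\paragraph{Adaptive labeling.}
By Jensen's inequality, $\E\sigma(Z)\ge\E|s-f(Z)|\ge\eta(Z)\geq\eta$. For equality, use the coupling $(Q(W),Q(W'))$ with probability $\eta/\eta_0$, and $(Q(W),Q(W))$ otherwise. This mixture has $\E|U-V|=2\eta$. By \eqref{eq:two}, the associated judge has $\E\sigma(Z)=\eta(Z)=\eta$.

\paragraph{Weak judges.}
Let $\eta=\eta_0$. Every coupling satisfies $\E|U-V|\le\E|U-c|+\E|V-c|=2\eta_0$. It is therefore feasible exactly when $A=\min\{U,V\}$ and $B=\max\{U,V\}$ satisfy $A\le c\le B$ almost surely. The distribution functions obey $F_A+F_B=2F$, so feasibility forces
\[
F_A=\min\{2F,1\},\qquad F_B=\max\{2F-1,0\}.
\]
The corresponding quantile functions are $Q(t/2)$ and $Q((1+t)/2)$. Among couplings of two distributions on the line, the quantile coupling minimizes the expected squared distance \citep[Theorem~2.18]{villani}. Thus
\[
\E(U-V)^2=\E(B-A)^2\ge2\int_0^{1/2}\bigl(Q(t+\tfrac12)-Q(t)\bigr)^2dt.
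\]
The feasible coupling $(Q(W),Q(W'))$ attains this value, which proves the equality in \eqref{eq:weak}. Finally, feasibility gives $(U-c)(V-c)\le0$. Hence $\E(U-V)^2\ge2\E(s-c)^2=2(\sigma^2+(b-c)^2)$, which proves the inequalities.
\end{proof}

\subsection{Theorem \ref{thm:test}}\label{app:test}
\begin{proof}
Let $D_\un$ and $D_\ad$ be the minima over $S$ of the two numerators.

\paragraph{Upper bounds.}
Let $Z$ be weak and $(u,v)\in S$. Where $r\le1/2$, write $r=2r\cdot\frac12+(1-2r)\cdot0$ and define $r'=2ru+(1-2r)v$. On the remaining null set, put $r'=r$. Then $\E r'(Z)=1-\beta$, so $r'$ is an alternative. Where $r\le 1/2$, joint convexity of $\kl$ gives
\[
\kl(r,r')\le2r\kl(\tfrac12,u)+(1-2r)\kl(0,v).
\]
The mean of the right side is the first numerator, and its supremum is at most the second. Proposition~\ref{prop:tools}(a) and \eqref{eq:gt} give $G_\un\le D_\un/\kl(b,\beta)$ and $G_\ad\le D_\ad/\kl(b,\beta)$.

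\paragraph{Lower bounds.}
For the flagging judge, the alternatives are the pairs $(u,v)\in[0,1]^2$ on $S$ or on the side of $S$ opposite to $(\frac12,0)$. If flagged items are drawn with probability $w$, then $D_w$ is the minimum over these pairs of
\[
J_w(u,v)=w\kl(\tfrac12,u)+(1-w)\kl(0,v).
\]
By Proposition~\ref{prop:tools}(b) and \eqref{eq:gt}, it suffices to show that $D_{2\bb}=D_\un$, and that $D_w=D_\ad$ for some $w$. The first statement holds because $J_w$ is convex and vanishes at $(\frac12,0)$, so its minimum over alternatives is attained on $S$. For the second, note that $D_w\le D_\ad$ for every $w$.

If $\beta>b$, take $w=1$. Every alternative has $u\le u_0\coloneqq(1-\beta)/(2\bb)<1/2$, and $(u_0,0)\in S$. Therefore $D_1=\kl(\frac12,u_0)\ge D_\ad$.

If $\beta<b$, the left side of \eqref{eq:t} increases from $0$ to $b$ on $[0,1]$, so there is a unique solution $t\in(0,1)$. Put $u_0=(1+t)/2$ and $v_0=1-\sqrt{1-t^2}$. Then $(u_0,v_0)\in S$ and
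\[
\kl(\tfrac12,u_0)=\kl(0,v_0)=-\tfrac12\log(1-t^2).
\]
Both divergences have positive derivative in their second argument at this point. We can thus choose $w\in(0,1)$ so that $\nabla J_w(u_0,v_0)$ is a positive multiple of $(2\bb,1-2\bb)$. By convexity, $(u_0,v_0)$ then minimizes $J_w$ over all alternatives. Hence $D_w=-\frac12\log(1-t^2)\ge D_\ad$, which also proves the explicit formula.
\end{proof}

\subsection{Theorem \ref{thm:kappa}}\label{app:kappa}
\begin{proof}
Let $\phi(x)=x-\log(1+x)$. On $(-1,1)$, the concave function $t+\log(1-t^2)$ is maximized at $t_0=\sqrt2-1$, with value $c_0=\sqrt2-1+\log(2\sqrt2-2)>0$. The function $k\log\frac{k}{k-1}$ decreases from $\infty$ to $1$ on $(1,\infty)$. So $\kappa$ is well defined, and evaluation at the endpoints gives $2.90<\kappa<2.91$.

The convex function $\kappa\phi(x)-x$ is minimized at $x_*=1/(\kappa-1)$, with value $1-\kappa\log\frac{\kappa}{\kappa-1}=-c_0$. Thus
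\begin{equation}\label{eq:tangent}
x-c_0\le\kappa\phi(x)\quad\text{for all }x\ge0,\qquad\text{with equality at }x_*.
\end{equation}

First let $\beta<b$. Put $x=(b-\beta)/\bb$ and $y=(b-\beta)/b$. Then $0<y<\min\{x,1\}$ and
\[
\kl(b,\beta)=\bb\phi(x)+b\phi(-y).
\]
Parameterize $S$ by $u=(1+t)/2$ and $v=\bb(x-t)/(1-2\bb)$. The numerator of $G_\un$ becomes
\[
J(t)=\bb\bigl(x-t-\log(1-t^2)\bigr)+(1-2\bb)\phi(-v).
\]
We have $v=y$ at $t=y$, and $v=0$ at $t=x$. Every $t\in[y,x]$ with $t<1$ is therefore feasible and has $0\le v\le y$. We find such a $t$ with $J(t)\le\kappa\kl(b,\beta)$.

\paragraph{Case 1: $x\le t_0$.}
Take $t=x$. It suffices to show $H(x)\coloneqq\kappa\phi(x)+\log(1-x^2)\ge0$. The derivative $H'(x)=\frac{x}{1+x}\bigl(\kappa-\frac2{1-x}\bigr)$ is first positive and then negative. So the minimum of $H$ on $[0,t_0]$ lies at an endpoint. We have $H(0)=0$, and $H(t_0)=\kappa\phi(t_0)-(t_0-c_0)\ge0$ by \eqref{eq:tangent}.

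\paragraph{Case 2: $y\le t_0<x$.}
Take $t=t_0$. By \eqref{eq:tangent}, $J(t_0)\le\bb(x-c_0)+b\phi(-y)\le\kappa\kl(b,\beta)$.

\paragraph{Case 3: $y>t_0$.}
Take $t=y$ and write $\ell=-\log(1-y)$. Then $J(y)=b\ell-\bb\log(1+y)\le b\ell$. Since $y=(\bb/b)x$, concavity of the logarithm gives
\[
\kl(b,\beta)=b\ell-\bb\log(1+x)\ge b\bigl(\ell-\log(1+y)\bigr).
\]
The ratio $\log(1+y)/\ell$ decreases in $y$, because its numerator is concave, its denominator is convex, and both vanish at zero. At $t_0$ it is below $0.65$. Hence $J(y)/\kl(b,\beta)\le1/0.35<\kappa$.

\paragraph{Sharpness.}
Choose $\beta$ so that $x=x_*$, and let $\bb\to0$. Every feasible $t$ has $J(t)\ge\bb(x_*-c_0)=\kappa\bb\phi(x_*)$. Meanwhile, $\kl(b,\beta)=\bb\phi(x_*)+O(\bb^2)$. Thus $G_\un(b,\beta)\to\kappa$.

\paragraph{Thresholds $\beta>b$.}
Take $v=0$ and $u=(1-\beta)/(2\bb)$. The numerator and denominator of the ratio in Theorem~\ref{thm:test} are
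\[
\int_{1-\beta}^{\bb}\frac{2\bb(\bb-p)}{p(2\bb-p)}\,dp\qquad\text{and}\qquad\int_{1-\beta}^{\bb}\frac{\bb-p}{p(1-p)}\,dp.
\]
The ratio of the integrands is $2\bb(1-p)/(2\bb-p)$. It increases in $p$ and equals $2b$ at $p=\bb$. So $G_\un(b,\beta)\le2b$.
\end{proof}

\subsection{Theorem \ref{thm:margin}}\label{app:margin}
\begin{proof}
Let $t$ solve \eqref{eq:t} with $b-\beta=\epsilon$. Since $1-\sqrt{1-t^2}\ge t^2/2$,
\[
\epsilon\ge\bb t(1-t)+t^2/2.
\]
In particular $t^2\le2\epsilon$, so $t\to0$ uniformly in $b$. The same inequality gives $\bb t^2(1-t)\le t\epsilon-t^3/2\le(2\epsilon/3)^{3/2}$. Next,
\[
\kl(b,b-\epsilon)=\int_{\bb}^{\bb+\epsilon}\frac{p-\bb}{p(1-p)}\,dp\ge\frac{\epsilon^2}{2(\bb+\epsilon)}.
\]
By Theorem~\ref{thm:test}, uniformly in $b$,
\[
G_\ad(b,b-\epsilon)\le(1+o(1))\frac{t^2(\bb+\epsilon)}{\epsilon^2}\le(1+o(1))\left(\sqrt{\frac8{27\epsilon}}+2\right).
\]
For the lower bound, take $\bb=\sqrt{2\epsilon/3}$. Equation~\eqref{eq:t} reads $\bb t+(1+o(1))t^2/2=3\bb^2/2$, so $t\sim\bb$. The integral above is $(1+o(1))\epsilon^2/(2\bb)$. Hence $G_\ad(b,b-\epsilon)\sim\bb^3/\epsilon^2=\sqrt{8/(27\epsilon)}$.
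\end{proof}

\subsection{Theorem \ref{thm:rank}}\label{app:rank}
\begin{proof}
Put $\gamma=2b-1\in(0,1)$, so that $\bb=(1-\gamma)/2$. We use the expansion
\[
k(\gamma)\coloneqq\kl(b,\tfrac12)=\sum_{j\ge1}\frac{\gamma^{2j}}{2j(2j-1)}\ge\frac{\gamma^2}2+\frac{\gamma^4}{12}.
\]
The plan is to construct an alternative that is close to $r$ at every $z$, so that no choice of items can expose it quickly.

\paragraph{Step 1: Reduction to a scalar inequality.}
Suppose that $0<d\le4\gamma^2$ satisfies
\begin{equation}\label{eq:star}
\bb\sqrt{2d}\,e^{-d/2}+\gamma(1-e^{-d})\ge\gamma/2.
\end{equation}
We claim that some alternative has $\sup_z\kl(r(z),r'(z))\le d'\coloneqq d/\lambda^2$. Proposition~\ref{prop:tools}(a) then yields
\begin{equation}\label{eq:lower}
n^\ad_\delta\ge\lambda^2\kl(1-\delta,\delta)/d.
\end{equation}

If $d'\ge\log2$, take $r'\equiv1/2$. Otherwise, set $t=\sqrt{1-e^{-2d'}}$, $u=(1+t)/2$ and $v=1-e^{-d'}$. These satisfy $\kl(\frac12,u)=\kl(0,v)=d'$. Every $r\in[0,1]$ is the average of $\frac12$, $0$ and $1$ with weights $2\min\{r,1-r\}$, $(1-2r)_+$ and $(2r-1)_+$. Define $r'$ as the average of $u$, $v$ and $1$ with the same weights. Joint convexity gives $\kl(r,r')\le d'$ everywhere.

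It remains to check that $r'$ is an alternative. We have $\E(1-2r(Z))_+\ge\gamma$ and $t^2=2e^{-d'}\sinh d'\ge2d'e^{-d'}$. Therefore
\begin{align*}
\E r'(Z)-\bb&=\eta(Z)\,t+v\,\E(1-2r(Z))_+\\
&\ge\lambda\bb t+\gamma v\ \ge\ \bb\sqrt{2d}\,e^{-d'/2}+\gamma(1-e^{-d'}).
\end{align*}
The function $y\mapsto\bb\sqrt{2d}\,y+\gamma(1-y^2)$ decreases for $y\ge1/\sqrt2$, because $\bb\sqrt{2d}\le\sqrt2\gamma$. Since $1/\sqrt2\le e^{-d'/2}\le e^{-d/2}$, the last expression is at least the left side of \eqref{eq:star}. Hence $\E r'(Z)\ge\bb+\gamma/2=1/2$, as required.

\paragraph{Step 2: The constant $7/4$.}
Take $d=\frac74\bigl(\frac{\gamma^2}2+\frac{\gamma^4}{12}\bigr)$. This is at most $\frac74k(\gamma)$ and at most $4\gamma^2$. After multiplication by $2e^d/\gamma$, condition \eqref{eq:star} becomes
\begin{equation}\label{eq:poly}
(1-\gamma)\sqrt{\tfrac74\bigl(1+\tfrac{\gamma^2}6\bigr)e^d}+e^d-2\ge0.
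\end{equation}
Define
\[
A=1+0.875\gamma^2+0.528\gamma^4+0.23\gamma^6,\qquad B=1+0.52\gamma^2+0.19\gamma^4.
\]
Comparing coefficients shows that $e^d\ge1+d+d^2/2+d^3/6\ge A$, and that
\[
(1+\gamma^2/6)A\ge1+1.04\gamma^2+0.6504\gamma^4+0.1976\gamma^6+0.0361\gamma^8=B^2.
\]
As $\sqrt{7/4}\ge1.32$, the left side of \eqref{eq:poly} is at least
\[
1.32(1-\gamma)B+A-2=0.32-1.32\gamma+1.5614\gamma^2-0.6864\gamma^3+\gamma^4(0.7788-0.2508\gamma+0.23\gamma^2).
\]
The quadratic in parentheses is at least $0.71$. The whole expression is thus at least
\[
p(\gamma)=0.32-1.32\gamma+1.56\gamma^2-0.69\gamma^3+0.71\gamma^4.
\]
Now $p(\frac12)=0.008125$, $p'(\frac12)=0.0775$, and $p''(\gamma)=3.12-4.14\gamma+8.52\gamma^2\ge2$ everywhere. Taylor's theorem gives $p(\gamma)\ge0.008125-0.0775^2/4>0$. This proves \eqref{eq:poly}, so \eqref{eq:lower} implies \eqref{eq:rank}. The asymptotic bound follows from \eqref{eq:gt}.

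\paragraph{Step 3: Error levels $\delta\le0.01$.}
Consider the following judge-free test. With probability $\delta$, abstain without buying a label. Otherwise, run the test from Proposition~\ref{prop:tools}(b) at level $\delta/(1-\delta)$. This test is $\delta$-valid and makes the correct claim with probability $1-\delta$. With $\ell=\log\frac{1-\delta}\delta\ge\log99$, it shows that
\[
n^\GT_\delta\le(1-\delta)\frac{\ell+\log(1+\gamma)}{k(\gamma)}.
\]
Since $\kl(1-\delta,\delta)=(1-2\delta)\ell$, every $d$ admissible in Step~1 gives
\begin{equation}\label{eq:finite}
\lambda^2\,\frac{n^\GT_\delta}{n^\ad_\delta}\le\frac{d}{k(\gamma)}\cdot\frac{99}{98}\left(1+\frac{\log(1+\gamma)}{\log99}\right).
\end{equation}
For $\gamma\le0.8$, use $d$ from Step~2. The right side of \eqref{eq:finite} is then at most $1.75\cdot1.0103\cdot1.128<2$.

For $0.8<\gamma\le0.85$, use $d=0.6$. It satisfies \eqref{eq:star}, because $\bb\sqrt{1.2}\,e^{-0.3}>0.06>e^{-0.6}-\frac12$. For $\gamma>0.85$, use $d=\log2$, for which \eqref{eq:star} is immediate. Both choices satisfy $d\le4\gamma^2$. As $k$ is increasing with $k(0.8)>0.368$ and $k(0.85)>0.426$, both also satisfy $d/k(\gamma)\le1.64$. The right side of \eqref{eq:finite} is then at most $1.64\cdot1.0103\cdot1.151<2$.

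\paragraph{Step 4: Tightness.}
For $b=3/4$ and $\beta=1/2$, equation \eqref{eq:t} has the solution $t=3/5$. Theorem~\ref{thm:test} gives
\[
G_\ad(\tfrac34,\tfrac12)=\frac{\log(5/4)}{\frac34\log3-\log2}>1.70.
\]
For general $\lambda$, put $\eta=\lambda\bb$. Consider the three-valued judge for which $r(Z)$ equals $0$, $\frac12$ and $1$ with probabilities $b-\eta$, $2\eta$ and $\bb-\eta$. It has $\eta(Z)=\eta$. Sample the first value with a fixed probability $a\in(0,1)$, and the second with probability $1-a$.

An alternative with failure rates $v$ and $(1+t)/2$ on these two values must satisfy $v+\eta t\ge\gamma/2$. Its divergence is at least $av+(1-a)t^2/2$. Let $\gamma\to0$. Either $v\ge\gamma^{3/2}$, or $t\ge(1-o(1))\gamma/\lambda$. In both cases, the divergence is at least $(1-a-o(1))\gamma^2/(2\lambda^2)$. Since $k(\gamma)\sim\gamma^2/2$, Proposition~\ref{prop:tools}(b) and \eqref{eq:gt} give an asymptotic gain of at least $(1-a-o(1))/\lambda^2$. As $a$ is arbitrary, no constant below one is possible.
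\end{proof}

\end{document}
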